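# Bounding the time needed to approximate splits in sparse data streams with non-binary labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree learner that reads a data stream must repeatedly find the feature that gives the best split. For sparse binary features and binary labels, Tatti showed that conditional entropy and Gini index can be minimized within a factor of $1+\alpha$ much faster than by testing all $d$ features. The case of more labels was left open. We determine how far such speed-ups extend.

Assume $n$ data points, each with at most $m$ 1s, and $d\le nm$. We show that the total time needed is $nm+\min\{nd,\,m/\alpha\}$. This is attained, up to logarithmic factors, for every fixed number $k$ of labels. Under the Strong Exponential Time Hypothesis, no polynomial improvement holds for all fixed $k$. In particular, for every $\epsilon>0$, a constant number of labels forces $d^{1-\epsilon}$ time per point for the exact split, even if $m=1$. If the time bound must hold for every point, or if points can be deleted, the dependence on $\alpha$ becomes $\alpha^{-\Theta(k)}$.

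## 1 Introduction

Decision trees are often grown from a stream, with each leaf keeping label counts for every feature. Scanning these counts gives the best split in $O(d)$ time. This is wasteful for sparse data, where a point has only $m\ll d$ 1s.

Tatti [12] avoids the scan when there are two labels. His algorithms find a $(1+\alpha)$-approximate split in amortized $O(\alpha^{-1}(1+m\log d)\log\log n)$ time for entropy and $O(\alpha^{-1}+m\log d)$ time for Gini index. He remarks that more labels would probably need a different approach. In this paper we ask what any approach can achieve when the number of labels $k$ is a constant. All our results hold for both criteria.

Our main result concerns amortized time. We prove a conditional lower bound of $\min\{nd,m/\alpha\}\,n^{-\epsilon}$ on the total time. It holds for every polynomial relation between the parameters in which this minimum exceeds the input size $nm$, with $k$ depending on the relation and on $\epsilon$. We also give an algorithm that matches it. Thus accuracy is essentially free down to $\alpha=1/n$. Beyond that point the cost is proportional to $1/\alpha$, until it reaches the cost of scanning.

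Our second result concerns worst-case time and deletions. Grouping features by their counts, in the spirit of [12], needs about $\alpha^{-k}$ groups. We show that in these two settings no method avoids an exponent linear in $k$.

The idea behind the lower bounds is to store vectors in the label counts of the features, and to spell out a query vector with data points that have no 1s. The score of a feature then contains its inner product with the query. This term is tiny, and the larger terms vary between features. We cancel them by using, in one stream, only vectors whose first few power sums agree. As counts grow by one per point, we also need hard instances with very small entries.

## 2 Related work

Domingos and Hulten [8] introduced the standard way of growing trees from counters in the leaves. The work closest to ours is by Tatti [12], who gives no lower bounds. His total time for Gini index includes a term $O(d\alpha^{-1}\log n\log d)$, which vanishes from the amortized bound as $n$ grows. Our bounds count all such terms.

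Bressan et al. [5] and Bressan and Sozio [6] maintain whole trees under insertions and deletions. The former prove an $\Omega(d)$ amortized lower bound using dense points, where $d$ is also the size of a point. Pham et al. [9] and Ta and Vu [11] prove lower bounds on the memory needed to find a split. We know of no earlier time bound for our problem that exceeds the size of the sparse input.

Williams [14] and Chen [7] showed that maximum inner product is hard in very low dimension. Saha et al. [10] extended this to every superconstant dimension using number fields. Proposition 4.2 is a version of their theorem that tracks the size of the entries. We derive it from their main lemma, using Chen's Chinese remainder composition and Williams's squaring trick.

We also borrow several standard devices. Grouping integer vectors by norm goes back to Behrend [3]. Undoing updates to bound worst-case time was used by Abboud and Vassilevska Williams [1]. Our algorithms use expiring certificates, as in Basch et al. [2], and range trees, as in Bentley [4].

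## 3 Preliminary notation

A data point is a pair $(x,y)$ with $x\in\{0,1\}^d$ and $y\in\{1,\dots,k\}$, where $x$ is given as a list of its 1s. The point is *empty* if $x=0$. For a non-negative vector $z$, we write $|z|$ for the sum of its entries. We use $m\ge1$ as a bound on every $|x|$, so our lower bounds also apply when $m$ is an average.

Let $c_i$ be the number of points with label $i$, and let $p_{ji}$ be the number of those with $x_j=1$. These form vectors $c,p_j\in\mathbb Z^k$. Define
$$
\Phi(z)=\sum_i z_i\ln\frac{|z|}{z_i}\qquad\text{or}\qquad \Phi(z)=\sum_i z_i\Big(1-\frac{z_i}{|z|}\Big)
$$
for entropy and Gini index, respectively, where terms with $z_i=0$ vanish. The *score* and the *gain* of feature $j$ are
$$
F_j=\Phi(p_j)+\Phi(c-p_j)\qquad\text{and}\qquad I_j=\Phi(c)-F_j .
$$
The conditional entropy, or conditional Gini index, equals $F_j/|c|$. In both cases $\Phi$ is non-negative, concave, and satisfies $\Phi(tz)=t\Phi(z)$. Hence it is superadditive and monotone, and $F_j\le\Phi(c)\le k|c|$.

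Given $0<\alpha\le1$, the task is to report after each point a *$(1+\alpha)$-approximate* feature, that is, one with $F_j\le(1+\alpha)\min_{j'}F_{j'}$. A feature that has not yet occurred has the worst possible score, so we may assume that it is not reported once some feature has occurred. For the same reason we assume $d\le nm$ when there are no deletions.

The number $k$ is a constant, and $\tilde O$ hides factors polylogarithmic in $nd/\alpha$. Our algorithms count arithmetic and logarithms at unit cost. Non-zero scores are at least 1, so $O(\log(n/\alpha))$ bits of precision suffice.

Our lower bounds are for the word RAM. They allow randomized algorithms for which each individual answer, on any fixed stream, is correct with probability at least $2/3$. They rest on the following hypothesis, which is implied by the randomized Strong Exponential Time Hypothesis [13].

**Orthogonal Vectors Hypothesis (OVH).** For every $\delta>0$ there is $C$ such that no bounded-error $O(M^{2-\delta})$-time algorithm decides, given two sets of $M$ binary vectors of length $\lceil C\log_2M\rceil$, whether a vector in the first is orthogonal to a vector in the second.

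## 4 Encoding inner products as splits

Let $k=2h$. For $z\in\mathbb R^h$, write $\bar z=(z,-z)\in\mathbb R^k$ and $P_t(z)=\sum_i z_i^{2t}$. Let $\mathbf 1\in\mathbb R^k$ be the all-ones vector. If $\|z\|_\infty<a$, then
$$
\Phi(a\mathbf 1+\bar z)=a\,\Phi(\mathbf 1)-\sum_{t\ge1}\beta_t\,\frac{P_t(z)}{a^{2t-1}} .\tag{4.1}
$$
For Gini index, direct substitution gives $\beta_1=2/k$ and $\beta_t=0$ for $t>1$. For entropy, the Taylor series of $(1+s)\ln(1+s)+(1-s)\ln(1-s)$ gives $\beta_t=1/(t(2t-1))$. In both cases $\beta_1\ge2/k$ and $0\le\beta_t\le1$.

Fix an integer $T\ge1$. The *type* of $u\in\{-U,\dots,U\}^h$ is $(P_1(u),\dots,P_T(u))$. Since $0\le P_t(u)\le hU^{2t}$, there are $O(U^{T^2+T})$ types.

**Proposition 4.1.** *Let $U$ be a large enough integer, given $h$ and $T$. Let $X\subseteq\{-U,\dots,U\}^h$ consist of vectors of one type, and let $v\in\{-U,\dots,U\}^h$. Let $\sigma\ge1$ and $\nu$ be integers with $2\sigma U^3\le\nu\le U^T$. Consider $N=k\nu$ points, with one feature for each $u\in X$, such that*
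$$
p_u=\sigma(U^3\mathbf 1-\bar u)\qquad\text{and}\qquad c=\nu\mathbf 1+\bar v .
$$
*If $\alpha\le\sigma/(kN^2)$, then every $(1+\alpha)$-approximate feature maximizes $\langle u,v\rangle$ over $X$. So does every feature whose gain is at least $1-1/N$ times the largest gain.*

*Proof.* Hidden constants depend only on $h$ and $T$. Let $a=\nu-\sigma U^3$, so that $\sigma U^3\le a\le\nu$ and $c-p_u=a\mathbf 1+\overline{\sigma u+v}$. By Eq. 4.1, $F_u=\nu\Phi(\mathbf 1)-R_1-R_2$, where
$$
R_1=\sum_{t\ge1}\beta_t\frac{P_t(\sigma u)}{(\sigma U^3)^{2t-1}}\qquad\text{and}\qquad R_2=\sum_{t\ge1}\beta_t\frac{P_t(\sigma u+v)}{a^{2t-1}} .
$$
Note that $\|\sigma u+v\|_\infty\le2\sigma U$ and $2\sigma U/a\le2/U^2$.

In both series the $t$th term is at most $h\nu(2/U^2)^{2t}$. Hence the terms with $t>T$ sum to $O(\nu U^{-4T-4})$. Since $a\nu\le U^{2T}$, this is $O(\sigma/(aU^2))$.

The terms of $R_1$ with $t\le T$ are determined by the type. The first term of $R_2$ is
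$$
\frac{\beta_1}{a}\big(\sigma^2P_1(u)+P_1(v)+2\sigma\langle u,v\rangle\big).
$$
In the terms of $R_2$ with $2\le t\le T$, replace $P_t(\sigma u+v)$ with $P_t(\sigma u)$, which is determined by the type. By the mean value theorem, each term changes by at most
$$
2thU\Big(\frac{2\sigma U}{a}\Big)^{2t-1}\le 2ThU\cdot\frac{2\sigma U}{a}\cdot\frac{4}{U^4}=O\Big(\frac{\sigma}{aU^2}\Big).
$$
Consequently, there is a number $E$, the same for all $u\in X$, such that
$$
F_u=E-\frac{2\beta_1\sigma}{a}\big(\langle u,v\rangle+O(U^{-2})\big).
$$
For large $U$ the error term is at most $1/4$ in absolute value. Inner products are integers, so a feature that does not maximize $\langle u,v\rangle$ exceeds the optimal score by at least $\beta_1\sigma/a\ge2\sigma/N$.

A $(1+\alpha)$-approximate feature exceeds the optimal score by at most $\alpha kN\le\sigma/N$, which proves the first claim.

For the second claim, Eq. 4.1 gives $\Phi(c)\le\nu\Phi(\mathbf 1)$. Hence
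$$
I_u\le R_1+R_2\le h\sigma U^3\sum_{t\ge1}U^{-4t}+ha\sum_{t\ge1}\Big(\frac{2\sigma U}{a}\Big)^{2t}=O(\sigma/U).
$$
All gains are therefore at most $\sigma$, and losing a $1/N$ fraction of the largest gain costs at most $\sigma/N$. ∎

Storing a vector takes $k\sigma U^3$ 1s, and changing the query takes about $kU$ points, so we need $U$ to be small. Let $\mathrm{MaxIP}(M,h,U)$ be the problem of computing $\max\langle u,v\rangle$ over $u\in X$ and $v\in Y$. Here $X,Y\subseteq\mathbb Z^h$ have at most $M$ vectors each, with entries at most $U$ in absolute value.

**Proposition 4.2.** *Assume OVH. For every $0<\delta<1$ there is $\kappa\ge1$ such that, for every integer $h\ge\kappa$, no bounded-error algorithm solves $\mathrm{MaxIP}(M,h,M^{\kappa/h})$ in $O(M^{2-\delta})$ time.*

The proof uses the following known result.

**Lemma 4.3** (Saha et al. [10, Lemma 3.1]). *There are positive constants $K_0,L_0,w_0$ with the following property. Let $b\ge1$ and $L\ge L_0$ be integers, and let $B=\lceil L^{K_0b\sqrt L}\rceil$. Then there are maps $f,f':\{0,1\}^b\to\{0,\dots,B-1\}^{w_0}$ and a set $V\subseteq\{0,\dots,B\}$ such that the following holds. For all $x,y\in\{0,1\}^{bL}$, cut into blocks $x_i,y_i$ of $b$ bits, the sum $\sum_{i=1}^L\langle f(x_i),f'(y_i)\rangle$ is at most $B$, and it lies in $V$ if and only if $\langle x,y\rangle=0$.*

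*Proof of Proposition 4.2.* Let $C$ be the constant that OVH gives for $\delta/2$. Choose $L\ge L_0$ so large that
$$
K_0\sqrt L\log_2L\ge2\qquad\text{and}\qquad 30\,CK_0\log_2L\le\delta\sqrt L .
$$
Set $w=w_0L$ and $\kappa=4(w+1)^2$. Fix $h\ge\kappa$ and let $r=\lceil h/\kappa\rceil$. Take an orthogonal vectors instance with $M$ large and vectors of length $\ell=\lceil C\log_2M\rceil$.

Use Lemma 4.3 with $b=\lceil\frac12\log_2\ell\rceil$, so that $\ell\le B\le\ell^{O(1)}$. We find $f$ and $f'$ by exhaustive search, taking for $V$ the sums attained by orthogonal pairs. This takes $B^{2w_02^b}2^{O(bL)}=2^{O(\sqrt\ell\log\ell)}=M^{o(1)}$ time.

Let $g=\lceil\ell/(rbL)\rceil\le B$. Choose distinct primes $q_1,\dots,q_g$ in $(B,B^2]$, which exist for large $B$, and let $Q$ be their product. Then
$$
\log_2Q\le2g\log_2B=(2+o(1))\frac{CK_0\log_2L}{r\sqrt L}\log_2M ,
$$
so $Q\le M^{\delta/(10r)}$.

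Pad each input vector with zeros and cut it into $r$ parts, each with $g$ groups of $bL$ bits. For $x$ in the first set, applying $f$ blockwise turns each group into a vector in $\mathbb Z^w$. Let $\xi_i(x)\in\{0,\dots,Q-1\}^w$ be congruent modulo $q_t$ to the vector of the $t$th group of part $i$, for every $t$. Define $\xi'_i(y)$ for the second set in the same way, using $f'$.

Since $q_t>B$, the residue of $\langle\xi_i(x),\xi_i'(y)\rangle$ modulo $q_t$ equals the sum in Lemma 4.3 for the $t$th group. So the $i$th parts of $x$ and $y$ are orthogonal exactly when this inner product lies in
$$
W=\{z\in\mathbb Z:\ 0\le z<wQ^2,\ \ z\bmod q_t\in V\text{ for all }t\}.
$$
Thus $\langle x,y\rangle=0$ if and only if there is $z\in W^r$ for which
$$
1-\sum_{i=1}^r\big(\langle\xi_i(x),\xi_i'(y)\rangle-z_i\big)^2>0 .
$$
The $i$th square is the inner product of $(\xi_i(x),1)^{\otimes2}$ and $(\xi'_i(y),-z_i)^{\otimes2}$. Hence the left side is the inner product of integer vectors $u(x)$ and $v(y,z)$ of length $r(w+1)^2+1\le h$. Their entries are at most $w^2Q^4\le M^{1/r}\le M^{\kappa/h}$ in absolute value.

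Since $|W|^r=O(M^{\delta/5})$, we obtain $O(M^{\delta/5})$ instances of MaxIP, one for each $z$. Solving each in $O(M^{2-\delta})$ time would decide the original instance in $O(M^{2-\delta/2})$ time, contradicting OVH. ∎

## 5 Tight bounds when time is amortized

A *regime* is a triple of rationals $(\theta_d,\theta_m,\theta_\alpha)$ with $0\le\theta_m<\theta_d\le\theta_m+1$ and $\theta_\alpha>1$. It ties the parameters to $n$ by
$$
d=\lceil n^{\theta_d}\rceil,\qquad m=\lceil n^{\theta_m}\rceil,\qquad 1/\alpha=\lceil n^{\theta_\alpha}\rceil .
$$
Write $\Lambda=\min\{nd,m/\alpha\}$. The constraints say only that $d\le nm$ and that $\Lambda$ is polynomially larger than the input size $nm$. The following is our main result.

**Proposition 5.1.** *Assume OVH, and fix a regime and $\epsilon>0$. There is a constant $k$ such that, with $k$ or more labels, no algorithm maintains a $(1+\alpha)$-approximate split over streams of at most $n$ points in $O(\Lambda n^{-\epsilon})$ total time.*

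*Proof.* Let $\zeta=\min\{\theta_d-\theta_m,\theta_\alpha-1\}$. Then $0<\zeta\le1$ and $\Lambda=\Theta(n^{1+\zeta}m)$. We may assume that $\epsilon$ is rational and at most $\zeta$. Set
$$
T=\lceil8/\epsilon\rceil,\qquad\gamma=\frac1{T^2+T+\theta_d},\qquad\delta=\frac{\gamma\epsilon}2 .
$$
None of these depends on the number of labels. Take $\kappa$ from Proposition 4.2, and set $h=\lceil8\kappa/(\gamma\epsilon)\rceil$ and $k=2h$. Any further labels stay unused.

Assume that the algorithm exists, and let $X,Y$ be an instance of $\mathrm{MaxIP}(M,h,M^{\kappa/h})$ with $M$ large. Define
$$
n=\lceil M^\gamma\rceil,\qquad U=\lceil n^{\epsilon/8}\rceil,\qquad\sigma=\Big\lceil\frac{kn^2m}{\Lambda}\Big\rceil,\qquad\nu_0=\Big\lfloor\frac n{2k}\Big\rfloor .
$$
Then $M^{\kappa/h}\le U$ and $n\le U^T$. The two terms in $\Lambda$ give $\sigma\ge k\alpha n^2$ and $\sigma\ge nm/d$. Since $\Lambda\le n^2m$, we have $\sigma=\Theta(n^2m/\Lambda)=\Theta(n^{1-\zeta})$, and so $\sigma U^3=o(n)$. Let
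$$
d'=m\Big\lfloor\frac{\nu_0}{2\sigma U^3}\Big\rfloor\qquad\text{and}\qquad n'=\Big\lfloor\frac{\nu_0}{2U}\Big\rfloor .
$$
Then $d'\le nm/\sigma\le d$, and
$$
d'n'=\Theta\Big(\frac{n^2m}{\sigma U^4}\Big)=\Theta(\Lambda n^{-\epsilon/2}).\tag{5.1}
$$

We first show that one stream can handle a set $X'\subseteq X$ of at most $d'$ vectors of one type, together with at most $n'$ vectors $v_1,v_2,\ldots$ of $Y$.

The stream begins with $\nu_0$ points of each label. For each label $i$, divide its points into batches of size $2\sigma U^3$, leaving any remaining points empty. Assign each $u\in X'$ to a batch, with at most $m$ vectors per batch. Set feature $u$ to 1 in exactly $\sigma(U^3-\bar u_i)$ points of its batch. Every point now has at most $m$ 1s, and $p_u=\sigma(U^3\mathbf 1-\bar u)$.

Then, for $t=1,2,\dots$, add empty points until
$$
c=(\nu_0+2Ut)\mathbf 1+\bar v_t ,
$$
and record the reported feature. No count has to decrease, since the entries of $\bar v_t$ change by at most $2U$ between steps.

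At each of these moments $\nu=\nu_0+2Ut$ satisfies $2\sigma U^3\le\nu\le2\nu_0\le U^T$. The number of points is $N=k\nu\le n$, so $\alpha\le\sigma/(kN^2)$. By Proposition 4.1, a correct answer maximizes $\langle u,v_t\rangle$ over $X'$.

To solve the whole instance, sort $X$ by type and cut each type into blocks of size $d'$, allowing one smaller block per type. There are $O(n^{T^2+T})=O(M/d')$ types by the choice of $\gamma$, and hence $O(M/d')$ blocks. Cut $Y$ into $O(M/n')$ blocks of size at most $n'$.

Run one stream for each pair of blocks, and return the largest inner product between a query and its recorded feature. The result is correct as soon as the single answer concerning a fixed optimal pair is correct. This has probability at least $2/3$.

Generating a stream takes $O(nm)\subseteq O(\Lambda n^{-\epsilon})$ time. By Eq. 5.1, the total time is
$$
O\Big(M\log M+\frac{M^2}{d'n'}\,\Lambda n^{-\epsilon}\Big)=O(M^2n^{-\epsilon/2})=O(M^{2-\delta}),
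$$
contradicting Proposition 4.2. ∎

**Corollary 5.2.** *Assume OVH. For every $0<\epsilon<1/2$ and every integer $A\ge1$, there is a constant number of labels for which the following are impossible.*

1. *Maintaining the optimal split in amortized $O(d^{1-\epsilon})$ time, even if $m=1$ and $n=\Theta(d^A)$.*
2. *Maintaining a $(1+\alpha)$-approximate split in amortized $\tilde O(\alpha^{-A}+m\alpha^{-1/2+\epsilon})$ time.*
3. *Maintaining a feature with at least $1-\alpha$ times the largest gain in amortized $\tilde O(m\alpha^{-1+\epsilon})$ time.*

*Proof.* For the first claim use the regime $(1/A,0,2)$, where $\Lambda=nd$. For the second use $(2A+1,2A,2)$. There $\Lambda=n^2m$, while the total time would be $\tilde O(n^{2-2\epsilon}m)$.

For the third, repeat the proof of Proposition 5.1 in the regime $(1,0,2)$, where $\Lambda=n^2$. Ask for accuracy $1/n$ in the gain, and apply the second claim of Proposition 4.1. The time per stream would be $\tilde O(n^{2-\epsilon})$. ∎

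We now show that Proposition 5.1 is tight. The reason is that the gain of a rare feature changes slowly. For a feature that has occurred, define $\lambda_j=\max_ip_{ji}/c_i$ over the labels with $c_i>0$. Since $\sum_jp_{ji}\le mc_i$, we have
$$
\sum_j\lambda_j\le km.\tag{5.2}
$$

We measure progress with a clock $\tau$, initially 0. To *refresh* feature $j$ is to store its current gain as $\hat I_j$ and to set its deadline to
$$
\tau_j=\begin{cases}\tau+\alpha/(128\lambda_j)&\text{if }\lambda_j\le1/2,\\ \tau&\text{otherwise.}\end{cases}
$$
The features that have occurred are kept in two search trees, keyed by $\hat I_j$ and by $\tau_j$.

> **Algorithm 1:** processes a point $(x,y)$ and reports a split.
> 1. Increase $c_y$ by 1, and then increase $\tau$ by $1/c_y$.
> 2. For each $j$ with $x_j=1$, increase $p_{jy}$ by 1 and refresh $j$.
> 3. Refresh each $j$ with $\tau_j<\tau$.
> 4. Return the feature with the largest $\hat I_j$.

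**Proposition 5.3.** *For every fixed $k$, Algorithm 1 maintains a $(1+\alpha)$-approximate split in total time*
$$
O\big((nm+\min\{nd,\ (d+m/\alpha)\log n\})\log d\big)\subseteq\tilde O(nm+\Lambda).
$$

Since $\Lambda/n\le\min\{nm,m/(\alpha n)\}\le m\alpha^{-1/2}$, the amortized time is always $\tilde O(m\alpha^{-1/2})$. So the exponent $1/2$ in Corollary 5.2 is exact. The proof needs a bound on how fast a gain can change.

**Lemma 5.4.** *Assume that feature $j$ has occurred and that $\lambda_j\le1/2$. Add a point with label $i$ and $x_j=0$, and let $c^+$ be the new label counts. Then $I_j$ changes by at most $16\lambda_j\Phi(c^+)/c_i^+$.*

*Proof.* Let $e_i$ be the $i$th unit vector, and let $z=c+se_i$ for $0<s\le1$. Ignore the labels with $z_l=0$. Write
$$
q=\frac z{|z|},\qquad q'=\frac{z-p_j}{|z-p_j|},\qquad r_l=\frac{p_{jl}}{z_l},\qquad r=\sum_lq_lr_l .
$$
Then $r_l,r\in[0,\lambda_j]$, so $|r_l-r|\le\lambda_j(1-q_l)$. Moreover, $q'_l=q_l(1-r_l)/(1-r)$.

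The derivative of the gain with respect to $s$ is $\partial_i\Phi(z)-\partial_i\Phi(z-p_j)$. For entropy, $\partial_i\Phi(z)=-\ln q_i$, so the absolute value of the derivative is
$$
|\ln(1-r_i)-\ln(1-r)|\le2\lambda_j(1-q_i).
$$
For Gini index, $\partial_i\Phi(z)=\|e_i-q\|_2^2$, so the absolute value is at most
$$
2\|q-q'\|_1\le4\lambda_j\sum_lq_l(1-q_l)\le8\lambda_j(1-q_i).
$$
Since $|c|\ge1$, we have $1-q_i\le2(1-c_i^+/|c^+|)\le2\Phi(c^+)/c_i^+$ for both criteria. Integrating over $s$ proves the claim. ∎

*Proof of Proposition 5.3.* Consider a feature $j$ that was not refreshed at the current point, and let $\lambda\le1/2$ be the value of $\lambda_j$ at its last refresh. Since then $\lambda_j$ has not increased, $\Phi(c)$ has not decreased, and the clock has advanced by at most $\alpha/(128\lambda)$. Lemma 5.4 gives $|\hat I_j-I_j|\le\alpha\Phi(c)/8$. Also, $F_j\ge\Phi(c-p_j)\ge\Phi(c)/2$.

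Hence $\Phi(c)-\hat I_j$ lies within $(1\pm\alpha/4)F_j$. This holds trivially for the features just refreshed. The approximation ratio is thus at most $(1+\alpha/4)/(1-\alpha/4)\le1+\alpha$.

Each refresh takes $O(\log d)$ time, and there are at most $d$ refreshes per point. Line 2 causes at most $nm$ refreshes in total. By Eq. 5.2, deadlines set with $\lambda_j>1/2$ cause at most $2km$ refreshes per point.

To count the remaining refreshes, start a new epoch with each point that makes the count of its label a power of two. There are $O(k\log n)$ epochs. After the first point of an epoch, no $c_i$ doubles or leaves zero, and the clock advances by at most $k$.

Let $\lambda_j^*$ be the value of $\lambda_j$ at the end of the epoch. Then $\lambda_j\le2\lambda_j^*$ throughout the epoch. So at most $1+256k\lambda_j^*/\alpha$ of the remaining deadlines of $j$ expire in it. By Eq. 5.2, this sums to at most $d+256k^2m/\alpha$ per epoch, proving the claim. ∎

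## 6 Tight bounds when time is not amortized or points are deleted

Algorithm 1 may spend a long time on a single empty point, and it relies on counts never decreasing. If either is ruled out, the dependence on $k$ becomes exponential. In this section $n$ bounds the number of points present at any time.

**Proposition 6.1.** *Assume OVH. For every $0<\epsilon<1$ there are $\rho>0$ and $k_0$ such that, for every $k\ge k_0$, no algorithm maintains a $(1+\alpha)$-approximate split in*
$$
O\big((1+|x|)\,d^{1-\epsilon}\,(n/\alpha)^{\rho k}\big)
$$
*worst-case time per inserted point $(x,y)$. If points can also be deleted, this bound is impossible even as an amortized bound per update.*

*Proof.* Take $\kappa$ from Proposition 4.2 with $\delta=\epsilon/2$, and set $\rho=\epsilon/(108\kappa)$. Let $k$ be so large that $h=\lfloor k/2\rfloor\ge92\kappa/\epsilon$. We use only $2h$ labels. Given an instance $X,Y$ of $\mathrm{MaxIP}(M,h,M^{\kappa/h})$ with $M$ large, set $T=4$, $\sigma=1$, $d=M$, and
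$$
U=\lceil M^{\kappa/h}\rceil,\qquad\nu=2U^3+U,\qquad n=2h\nu,\qquad\alpha=\frac1{2hn^2}.
$$
There are $O(U^{20})$ types, and $n/\alpha=O(U^9)$.

For each type, start the algorithm and insert $2U^3$ points of each label, so that $p_u=U^3\mathbf 1-\bar u$ for every $u\in X$ of that type. For each $v\in Y$, insert $U+\bar v_i$ empty points of each label $i$. By Proposition 4.1, a correct answer maximizes $\langle u,v\rangle$ within the type.

Before moving to the next $v$, remove these empty points. If deletions are not available, record the memory writes and undo them. The worst-case bound still applies, since each query then extends the same initial stream. As before, the largest inner product found is correct with probability at least $2/3$.

The sum of $1+|x|$ over all updates is $O(MU^{23})=O(M^{1+\epsilon/4})$. Since $k\le3h$, we have $(n/\alpha)^{\rho k}=O(M^{27\rho\kappa})=O(M^{\epsilon/4})$. The total time is $O(M^{2-\epsilon/2})$, contradicting Proposition 4.2. ∎

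The exponent is optimal up to the constant $\rho$.

**Proposition 6.2.** *For every fixed $k$, a $(1+\alpha)$-approximate split can be maintained under insertions and deletions in $\tilde O(|x|+\alpha^{-k})$ worst-case time per update.*

*Proof.* A dyadic box is a product of $k$ integer intervals of the form $[2^ab,2^a(b+1))$ with $2^a\le2n$. Keep in a balanced search tree every pair consisting of a dyadic box and a feature $j$ with $p_j$ in that box. An update changes $O(|x|\log^kn)$ pairs. Any box in $\{0,\dots,n\}^k$ is a union of $O(\log^kn)$ dyadic boxes. So we can find a feature in it, if there is one, in polylogarithmic time.

To report a split, partition the values $t\in\{0,\dots,c_i\}$ for each label $i$ according to the pair
$$
\big(\lfloor\log_{1+\alpha}t\rfloor,\ \lfloor\log_{1+\alpha}(c_i-t)\rfloor\big),
$$
where $\log0=-\infty$. Both entries are monotone in $t$, so this gives $O(\alpha^{-1}\log n)$ intervals. Take one feature from each non-empty product of intervals, and return the best of them.

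If $j$ lies in the same product as an optimal feature $j^*$, then $p_j\le(1+\alpha)p_{j^*}$ and $c-p_j\le(1+\alpha)(c-p_{j^*})$ coordinatewise. Since $\Phi$ is monotone and homogeneous, $F_j\le(1+\alpha)F_{j^*}$. ∎

## 7 Concluding remarks

We studied how far the speed-ups of Tatti [12] extend beyond two labels. With insertions only, the best total time available for all fixed $k$ is $nm+\min\{nd,m/\alpha\}$, up to factors $n^\epsilon$. With worst-case guarantees or deletions, the dependence on the accuracy is $\alpha^{-\Theta(k)}$.

The lower bounds are conditional on OVH, and the number of labels they need is not explicit, because it depends on the constant in that hypothesis. They do not settle any particular small $k$. Finding the complexity of the exact split with three labels is a natural next step, as is finding the right constant in the exponent of Proposition 6.1.

## References

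[1] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. FOCS, 2014.

[2] J. Basch, L. Guibas, and J. Hershberger. Data structures for mobile data. *J. Algorithms*, 1999.

[3] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 1946.

[4] J. Bentley. Decomposable searching problems. *Inf. Process. Lett.*, 1979.

[5] M. Bressan, G. Damay, and M. Sozio. Fully-dynamic decision trees. AAAI, 2023.

[6] M. Bressan and M. Sozio. Fully-dynamic approximate decision trees with worst-case update time guarantees. arXiv:2302.03994.

[7] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 2020.

[8] P. Domingos and G. Hulten. Mining high-speed data streams. KDD, 2000.

[9] H. Pham, H. Ta, and H. T. Vu. Finding decision tree splits in streaming and massively parallel models. arXiv:2403.19867.

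[10] B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887.

[11] H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394.

[12] N. Tatti. Approximating splits for decision trees quickly in sparse data streams. arXiv:2601.12525.

[13] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

[14] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. SODA, 2018.
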